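# SkipRR: Minimax Accuracy of Publicly Coordinated Perturbation for Correlated Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

When attributes are correlated, a randomized report about one of them also discloses the others. Coordinated perturbation responds by letting each attribute's randomizer depend on earlier reports. How much this can gain under arbitrary dependencies has not been known.

We determine the gain for $n$ binary attributes with a known joint distribution and marginals in $[1/3,2/3]$, when each randomizer sees only its own attribute and a public transcript. Suppose the worst-case leakage of every attribute must be at most $\varepsilon$, where $\varepsilon$ is below an absolute constant. Then the best accuracy that can be guaranteed to every attribute, for every such distribution, is
$$\Theta\big(\varepsilon/(n\ln n)^{1/4}\big).$$
Budget splitting gives order $\varepsilon/n$, and local differential privacy of the whole record gives at most order $\varepsilon/\sqrt n$. Our mechanism, SkipRR, attains the optimal rate with at most one randomized response per attribute. No interactive protocol in this model has a better worst-case rate. For fixed $\varepsilon$, the optimum with $r$ rounds is $\min\{r/n,\,n^{-1/4}\}$ up to a logarithmic factor.

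**Keywords:** Local differential privacy, Coordinated perturbation, Inferential privacy, Minimax bounds

## 1 Introduction

Data collectors often want many correlated attributes. These may be fields of one record, entries kept by different services, or values held by related people. Local differential privacy (LDP) limits what each report reveals about its own input. It does not stop the other reports from revealing that input through correlation [3, 5].

There are two standard remedies. The first divides the budget $\varepsilon$ among the $n$ attributes, which leaves each report with accuracy of order $\varepsilon/n$. The second applies an $\varepsilon$-LDP mechanism to the whole record, which gives at most order $\varepsilon/\sqrt n$ in the worst case. Knowledge of the distribution allows larger budgets when dependencies are weak [2, 7].

Jayawardana, Ding and Thilakarathna [1] proposed a different approach, **coordinated perturbation** (CoP). Attributes are randomized in sequence, and each randomizer reads an earlier report. The aim is to make the reports redundant, so that they do not accumulate as independent evidence. Their experiments support the idea, but two questions remain. Does coordination help for *every* dependency structure? What is the most it can achieve?

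We answer both questions for coordination through a public transcript. In this setting the holders of the attributes share no secrets and trust no curator. For binary attributes with a known prior and marginals in $[1/3,2/3]$, our **contributions** are as follows.

1. **A mechanism for arbitrary dependencies.** For $\varepsilon\le1$, SkipRR keeps every attribute's leakage below $\varepsilon$ and gives every attribute accuracy $\Omega(\varepsilon/(n\ln n)^{1/4})$. It visits attributes in random order and skips those that earlier reports already predict (Section 4).
2. **A matching limit.** For $\varepsilon$ below an absolute constant, no protocol improves this worst-case rate, whatever its messages and number of rounds (Section 3.1).
3. **The value of each round.** With $r$ rounds, the worst-case accuracy is $O(r\ln n/n)$. SkipRR achieves order $\varepsilon r/n$ until it reaches the optimal rate. Thus, for fixed $\varepsilon$, independent perturbation improves on budget splitting by at most a logarithmic factor in the worst case, even with full knowledge of the prior (Section 3.2).

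## 2 Preliminaries and Problem Statement

Logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Coordinated Protocols

Let $X=(X_1,\dots,X_n)$ have a known distribution $\mu$ on a product of finite alphabets. Holder $k$ knows $X_k$.

**Definition 2.1.** An *$r$-round protocol* proceeds as follows. Each round starts with a public coin. Then every holder publishes a message, which may be empty. Given $X$ and everything published so far, the messages of the round are independent, and the law of holder $k$'s message depends on $X$ only through $X_k$. Coins and messages take finitely many values. The *transcript* $T$ consists of all coins and messages.

The likelihood of a transcript, or of any prefix, is therefore a product of functions of single attributes. CoP is such a protocol when its traversal order is disclosed.

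*Randomized response* [19] with bias $\rho$ maps a bit $Z\in\{\pm1\}$ to $\sigma\in\{\pm1\}$ with $E[\sigma\mid Z]=\rho Z$. For $\rho\le1/8$ it is $3\rho$-LDP, since $(1+\rho)/(1-\rho)\le e^{3\rho}$.

### 2.2 Threat Model

The adversary knows $\mu$ and the protocol, observes $T$, and tries to infer an attribute. As in [1, Eq. (21)], the *leakage* of attribute $k$ is
$$L_k=\max_{t,a,a'}\ \ln\frac{P(T=t\mid X_k=a)}{P(T=t\mid X_k=a')}.$$
This is a worst case over transcripts, and it includes all disclosure through correlation. A bound on $L_k$ also holds for every prefix of $T$. We control $L_k$ itself, since pairwise estimates can miss joint effects such as parity [9].

### 2.3 Problem Statement

For $X_k\in\{\pm1\}$, a *report* $Y_k\in\{\pm1\}$ is a function of $T$. The *accuracy* of attribute $k$ is
$$\alpha_k=\max_{Y_k}\operatorname{Cov}(X_k,Y_k)=E\big|E[X_k\mid T]-EX_k\big|.$$
For a fair bit, the best report is correct with probability $(1+\alpha_k)/2$.

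Let $\mathcal P_n$ be the set of all distributions on $\{\pm1\}^n$ with $1/3\le P(X_k=1)\le2/3$ for every $k$. Define
$$\alpha_r(n,\varepsilon)=\inf_{\mu\in\mathcal P_n}\ \sup\ \min_k\alpha_k .$$
The supremum is over $r$-round protocols, designed for $\mu$, with $\max_kL_k\le\varepsilon$. The value $r=\infty$ allows any finite number of rounds.

**Theorem 2.2 (Main result).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $n\ge2$, $1\le r\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon\min\Big\{\frac rn,\ \frac1{(n\ln n)^{1/4}}\Big\}\ \le\ \alpha_r(n,\varepsilon)\ \le\ C\min\Big\{\frac{r\ln n}n,\ \frac{\varepsilon}{(n\ln n)^{1/4}}\Big\}.$$
*For $\varepsilon_0<\varepsilon\le1$, the lower bound still holds, and the upper bound holds with $n^{1/4}$ in place of $(n\ln n)^{1/4}$.*

Section 5.1 derives this theorem from the results of Sections 3 and 4.

## 3 Analyzing the Limits of Coordination

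The results of this section apply to all protocols, including those whose messages are not LDP.

### 3.1 Limits With Any Number of Rounds

Consider a star in which each leaf has correlation $\kappa$ with a central bit. Querying the centre gives the leaves accuracy about $\kappa\varepsilon$. Querying all leaves with bias $\rho$ moves the posterior of the centre by about $\rho\kappa\sqrt n$, so $\rho$ must be at most about $\varepsilon/(\kappa\sqrt n)$. The two options balance at $\kappa=n^{-1/4}$.

The next theorem shows that no adaptive strategy does better. A centre with about $\ln n$ states adds the logarithmic factor.

**Theorem 3.1.** *For $n\ge8$ there is a prior on $\{\pm1\}^n$ with fair marginals, and a set $D$ of at least $n/2$ attributes, such that every protocol with $\max_kL_k\le\varepsilon\le\varepsilon_0$ satisfies*
$$\frac1{|D|}\sum_{j\in D}E\big[E[X_j\mid T]^2\big]\le\frac{C\varepsilon^2}{\sqrt{n\ln n}}.$$
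*For all $\varepsilon\le1$, a star-shaped prior with fair marginals gives the same statement with the bound $C\varepsilon^2/\sqrt n$.*

The proof is in Appendix A.1.

### 3.2 Limits With Few Rounds

Within a round, holders cannot react to each other. The protocol must therefore remain safe when all their messages point toward the same rare record. We construct a prior that contains such a record at every stage of every protocol.

**Theorem 3.2.** *For $n\ge3$ there is a prior in $\mathcal P_n$ under which every $r$-round protocol with $L_n\le1$ satisfies*
$$\frac1{n-1}\sum_{k<n}\alpha_k\le\frac{Cr\ln n}n .$$

The proof is in Appendix A.2.

## 4 Designing SkipRR

The mechanism works for arbitrary finite alphabets. Each holder has a bit $Z_k=\varphi_k(X_k)\in\{\pm1\}$ to be collected. The designer lists a family $\mathcal E$ of $N\ge1$ protected events about $X$, each of probability at least $p>0$. Put $\Lambda=\ln(2N)$.

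### 4.1 Coordinating by Skipping

We first describe a sequential *core process* with bias $0<\rho\le1/8$. Let $\mu_t$ be the posterior of $X$ after $t$ responses, let $E_t$ denote expectation under $\mu_t$, and put $m_k(t)=E_tZ_k$.

Draw a uniformly random order of the attributes. Start with the active set $J_0=[n]$. While $J_t$ is nonempty, do the following.

1. The first attribute $j$ of $J_t$ publishes a randomized response $\sigma$ to $Z_j$ with bias $\rho$. Its report is $Y_j=\sigma$.
2. Every other $k\in J_t$ with $|m_k(t+1)-m_k(0)|\ge\rho$ is *settled*. Its report is the sign of $m_k(t+1)-m_k(0)$.
3. Remove $j$ and the settled attributes to obtain $J_{t+1}$.

There are at most $n$ steps. After the last step, all quantities are held constant.

A settled report is computed from earlier reports, so it adds no disclosure. Skipping also removes strongly correlated attributes from the active set. Let $a_t=|J_t|$, and let $A_t$ be the covariance matrix of $(Z_k)_{k\in J_t}$ under $\mu_t$. Sums over $t$ include only steps with $a_t>0$.

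**Lemma 4.1.** *For every prior,* $\ E\sum_t\|A_t\|_F^2\,/\,a_t^{3/2}\le18\sqrt n$.

The proof is in Appendix A.3.

### 4.2 Controlling All Protected Events Together

Lemma 4.1 says that, on average, the active covariance has squared Frobenius norm $O(n)$. Its largest eigenvalue is then $O(\sqrt n)$, so the posterior of any one event moves by about $\rho n^{1/4}$.

A union bound over the events would cost a factor $\sqrt\Lambda$. We reduce this to $\Lambda^{1/4}$ by treating the large eigenvalues separately, with an error term shared by all events.

**Lemma 4.2.** *For every prior, the core process satisfies*
$$E\max_{B\in\mathcal E}|\mu_n(B)-\mu(B)|\le55\rho(n\Lambda)^{1/4}+2\rho\Lambda.$$

The proof is in Appendix A.4.

### 4.3 Perturbing in Rounds

Algorithm 1 groups the steps into $r\le n$ rounds. It also adds a stopping rule that makes the privacy guarantee hold for every transcript. If more than $n$ rounds are available, take $r=n$.

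> **Algorithm 1: SkipRR.** Set
> $$\rho=\frac{\varepsilon}{1100}\min\Big\{\frac rn,\ \frac p{(n\Lambda)^{1/4}+\Lambda}\Big\},\qquad\beta=\frac{2\sqrt n}r .$$
> Publish a uniformly random order and an independent fair sign. Repeat the following while positions in the order remain.
>
> 1. If $u$ positions remain, the next $\min\{u,\lceil\beta\sqrt u\rceil\}$ of them form a batch.
> 2. All currently active attributes in the batch simultaneously publish randomized responses with bias $\rho$.
> 3. Run the core process through the batch on these responses. A response from an attribute that is settled before its turn is called *spare*. The core process ignores it.
> 4. Stop if the core posterior has $|\mu_t(B)-\mu(B)|>p\varepsilon/8$ for some $B\in\mathcal E$, or if more than $80n/r$ spare responses have been sent in total.
>
> Attributes that are still active at the end receive the fair sign as their report.

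**Time Complexity Analysis.** After each core response, the algorithm needs the posterior probabilities of the bits and of the protected events. It never computes $A_t$. For a tree-structured prior with bounded alphabets and single-attribute events, belief propagation gives total time $O(n^2)$. We make no efficiency claim for general priors.

### 4.4 Privacy and Accuracy Guarantee

**Theorem 4.3.** *Let $0<\varepsilon\le1$. For every prior, SkipRR uses at most $r$ rounds, and each holder sends at most one $3\rho$-LDP bit. Moreover:*

1. *For every possible transcript and every $B\in\mathcal E$,*
$$e^{-\varepsilon/2}\le P(B\mid T)/P(B)\le e^{\varepsilon/2}.$$
2. *For every $k$,*
$$\operatorname{Cov}(Z_k,Y_k)\ge\rho\,\min\{P(Z_k=1),\,P(Z_k=-1)\}.$$

The proof is in Appendix A.5. If $\mathcal E$ contains all events $\{X_k=a\}$, then part 1 and Bayes' rule give $L_k\le\varepsilon$.

## 5 Evaluation

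Our evaluation is analytical and concerns the worst case over $\mathcal P_n$.

### 5.1 Optimality

*Proof of Theorem 2.2.* For the lower bound, apply Theorem 4.3 with $Z_k=X_k$, the $2n$ events $\{X_k=\pm1\}$, and $p=1/3$. Here $(n\Lambda)^{1/4}+\Lambda\le C(n\ln n)^{1/4}$.

The upper bounds follow from Theorem 3.2, and from Theorem 3.1 with Cauchy–Schwarz. The values of $n$ that these theorems omit are absorbed into $C$, since $\alpha_k\le\tanh(\varepsilon/2)$ for a fair bit. ∎

The same results settle the utility measure of [1], the direct information $I(X_k;Y_k)$. Pinsker's inequality gives $I(X_k;Y_k)\ge\operatorname{Cov}(X_k,Y_k)^2/2$. For a fair bit, $I(X_k;T)\le E[E[X_k\mid T]^2]$. Hence, for $\varepsilon\le\varepsilon_0$ and unrestricted rounds, the minimax value of $\min_kI(X_k;Y_k)$ is $\Theta(\varepsilon^2/\sqrt{n\ln n})$.

### 5.2 Comparison With Baselines

**Table 1: Worst-case accuracy at leakage $\varepsilon\le\varepsilon_0$.**

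| Approach | Accuracy |
|---|---|
| Budget splitting | $\Theta(\varepsilon/n)$ |
| Any one-round protocol | $O(\ln n/n)$ |
| Any mechanism that is $\varepsilon$-LDP on the whole record | $O(\varepsilon/\sqrt n)$ |
| **SkipRR with $r=n$, and the best protocol** | $\Theta(\varepsilon/(n\ln n)^{1/4})$ |

For the third row, take independent fair bits. The posterior density lies in $[e^{-\varepsilon},e^{\varepsilon}]$, so Bessel's inequality gives $\sum_kE[X_k\mid T]^2\le(e^\varepsilon-1)^2$.

## 6 Discussion and Future Work

**Shared secrets.** The limits in Section 3 require a public transcript. With shared secret randomness, all holders could tell the truth with probability $\varepsilon/4$ and otherwise report a common fresh sample from $\mu$. On $\mathcal P_n$ this has leakage at most $\varepsilon$ and accuracy $\Theta(\varepsilon)$, but it exposes the entire record to anyone who learns that the truthful branch was taken. Our limits therefore do not cover a single device that hides its internal choices, including CoP with an undisclosed traversal. The guarantee of SkipRR holds in both settings.

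**Prior knowledge.** The leakage guarantee needs the correct joint distribution. The $3\rho$-LDP guarantee of each holder does not.

**Future directions.** The constants, including $\varepsilon_0$, are not optimized. For few rounds, our bounds differ by a factor $O(\ln n/\varepsilon)$. We also do not know the optimal rate when the order of the attributes is imposed, as in a time series.

## 7 Related Work

### 7.1 Privacy Under Correlation

The measure $L_k$ is an instance of Pufferfish privacy [4], also called inferential privacy [5] or Bayesian coordinate privacy [7]. Ghosh and Kleinberg [5] bound the inferential leakage of differentially private mechanisms. Other work calibrates noise to the strength of the dependencies [2, 6, 7], or treats Markov chains against adversaries with side information [8].

The closest work is CoP [1], which supplies the sequential architecture and the goal of redundant reports. Liu and Li [9] show that uncoordinated randomized responses from many silos permit de-anonymization, and they sketch defenses that track the adversary's posterior.

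### 7.2 Interaction and Posterior Analysis

The power of interaction in LDP has been studied for learning and estimation [10, 11, 12]. There, privacy is a constraint on each holder's own channel. Here it is a constraint on the joint posterior.

Our stopping rule is a privacy filter in the sense of [13], close to Pan's Bayesian filter [14]. Lemma 4.1 adapts the potential argument behind pinning lemmas [15, 16]. Following a posterior through linear martingale updates, and controlling it by its covariance, comes from localization [17, 18].

**Summary and Gap.** To our knowledge, earlier work gives neither the minimax accuracy of coordinated protocols under arbitrary dependencies nor its dependence on the number of rounds.

## 8 Conclusion

For binary attributes with a known prior, marginals in $[1/3,2/3]$ and small $\varepsilon$, public coordination reduces the worst-case cost of correlation from the factor $n$ of budget splitting to $\Theta((n\ln n)^{1/4})$. Random order, skipping and a stopping rule suffice. For fixed $\varepsilon$, reaching this optimum takes $n^{3/4}$ rounds, up to logarithmic factors.

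## A Proof of Theorems

### A.1 Proof of Theorem 3.1

**The prior.** Let $d=2^\ell\ge2$ satisfy $2^d\le n/2$, and let $\Theta$ be uniform on $\mathbb F_2^\ell$. For every balanced function $G:\mathbb F_2^\ell\to\{\pm1\}$, include the attribute $G(\Theta)$. Call these attributes *hubs*. There are fewer than $2^d$ of them.

The remaining $n'\ge n/2$ attributes are *leaves* and form the set $D$. Given $\Theta$, they are independent with
$$E[X_j\mid\Theta]=\kappa\chi_j(\Theta),\qquad\kappa=\tfrac14(d/n)^{1/4}\le\tfrac14 .$$
The $\chi_j$ are nontrivial characters, assigned as evenly as possible. Each character is thus used at most $n'/(d-1)+1\le3n'/d$ times. All marginals are fair.

**One step of a protocol.** Reveal the coins and messages one at a time. Let $E_t$ be conditional expectation after $t$ steps, and put $m_k=E_tX_k$. With $\eta=\tanh(\varepsilon/2)\le1/2$, the leakage bound gives $|m_k|\le\eta$ at all times. In particular, $|E_tG(\Theta)|\le\eta$ for every balanced $G$.

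The likelihood factor of leaf $j$ is proportional to $1+h_jx_j$ for some $h_j\in[-1,1]$. The leaves therefore remain independent given $\Theta$, with means
$$\frac{h_j+\kappa\chi_j}{1+\kappa h_j\chi_j}=u_j+\kappa_j\chi_j,\qquad u_j=\frac{h_j(1-\kappa^2)}{1-\kappa^2h_j^2},\qquad\kappa_j=\frac{\kappa(1-h_j^2)}{1-\kappa^2h_j^2}.$$
We have $|u_j|\le\eta+\kappa\eta\le5/8$. Hence $|h_j|\le2/3$, and so $\kappa/2\le\kappa_j\le\kappa$.

A message from holder $i$ multiplies the posterior by $1+\delta(x_i-m_i)$ for some random $\delta$. This changes $m_i$ by $\delta(1-m_i^2)$, so $E_t\delta=0$ and $|\delta|\le2\eta/(1-\eta^2)\le3\eta$. A public coin has $\delta=0$.

Let $w_t(\theta)=d\cdot P_t(\Theta=\theta)$ be the posterior density of $\Theta$. Write $\langle\cdot\rangle$ for the uniform average over $\theta$. Then
$$w_{t+1}=w_t\big(1+\gamma(G-E_tG)\big).\tag{1}$$
For a hub, $G$ is its defining function and $\gamma=\delta$. For a leaf, $G=\chi_i$ and $\gamma=\kappa_i\delta$. In both cases $E_t\gamma=0$, $|\gamma|\le3\eta$, and $1/2\le|G-E_tG|\le3/2$. Put $v_t=E_t\gamma^2$.

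**The total variance is small.** Let $M$ be a median of $w_t$. Choose a balanced $G'$ that equals $1$ on the larger half of the values of $w_t$. Then
$$\langle|w_t-M|\rangle=\langle w_tG'\rangle\le\eta .$$
It follows that $|M-1|\le\eta$ and $\langle|w_t-1|\rangle\le2\eta$. By Markov's inequality, at least a quarter of the points $\theta$ satisfy both $w_t\ge1/2$ and $|w_t-1|\le8\eta$.

Put $y_t=(w_t-1)/\eta$ and $\psi(y)=\sqrt{1+y^2}$. Then $\Psi_t=\langle\psi(y_t)\rangle$ lies in $[1,3]$. At the points just identified, $|y_t|\le8$, and (1) gives
$$\frac{|\gamma|}{4\eta}\le|y_{t+1}-y_t|\le23 .$$
Each $y_t(\theta)$ is a martingale. Taylor's theorem at these points, and convexity elsewhere, give
$$E_t\Psi_{t+1}-\Psi_t\ge\frac{\psi''(31)}{128}\cdot\frac{v_t}{\eta^2}.$$
Consequently, for an absolute constant $K$ and every $s$,
$$E_s\sum_{t\ge s}v_t\le K\eta^2.\tag{2}$$

**The density stays spread out.** Put $S_t=\langle w_t^2\rangle$, $S_t^*=\max_{s\le t}S_s$, $S^*_{-1}=0$, and $S^*=\max_tS_t$. By (2),
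$$E\sum_tv_tS_t\le E\sum_s(S_s^*-S_{s-1}^*)\sum_{t\ge s}v_t\le K\eta^2ES^*.\tag{3}$$
Let $S_{\rm end}$ be the final value of $S_t$. Doob's $L^2$ inequality, applied to each $w_t(\theta)$, gives $ES^*\le4ES_{\rm end}$. By (1) and (3),
$$ES_{\rm end}\le1+\tfrac94E\sum_tv_tS_t\le1+9K\eta^2ES_{\rm end}.$$
Choose $\varepsilon_0\le1$ so that $9K\eta^2\le1/2$ whenever $\varepsilon\le\varepsilon_0$. Then $ES^*\le8$. If $d=2$, then $S^*\le2$ for every $\varepsilon\le1$.

**The leaves gain little.** A message from $i$ changes $m_j$ by $\delta\operatorname{Cov}_t(X_j,X_i)$. If $j=i$ is a leaf, the square of this change is at most $\delta^2\le4\gamma^2/\kappa^2$.

For a leaf $j\ne i$, conditional independence shows that the change equals $\gamma\kappa_j\langle w_t(G-E_tG)\chi_j\rangle$. By Parseval's identity, the squares of these changes sum to at most
$$\gamma^2\kappa^2\cdot\frac{3n'}d\cdot\frac94S_t .$$
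Martingale increments are orthogonal, so (2) and (3) give
$$\frac1{n'}\sum_{j\in D}E\big[E[X_j\mid T]^2\big]\le K\eta^2\Big(\frac4{\kappa^2n'}+\frac{7\kappa^2}d\,ES^*\Big)\le\frac{C\varepsilon^2}{\sqrt{nd}}.$$
The largest admissible $d$ is at least $c\ln n$, which proves the first claim. The choice $d=2$ gives a star and proves the second. ∎

### A.2 Proof of Theorem 3.2

**Intermediate result.** Put $m=n-1$. For $h\in[-1,1]^m$, let $F_h(x)=\prod_{k\le m}(1+h_kx_k)$.

**Lemma A.1.** *There is a distribution $\nu$ on $\{\pm1\}^m$ such that, for every $h\in[-1,1]^m$,*
$$\max_x\nu(x)F_h(x)\ge\frac1{8n^4}.$$

*Proof.* We use the random-sampling construction of nets [21]. By continuity, assume $h\in(-1,1)^m$. Then $\ln F_h$ is affine on the cube, so each set $H_\ell=\{F_h\ge2^{\ell-1}\}$ is a halfspace of the cube.

Under the uniform measure $U$, the function $F_h$ has mean one. It also satisfies
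$$F_h\le\tfrac12+\sum_{\ell=0}^{m+1}2^{\ell-1}\mathbf 1_{H_\ell}.$$
Thus $U(H_\ell)\ge2^{-\ell}/(m+2)$ for some $\ell\in\{0,\dots,m+1\}$.

By Chow's theorem [20], a halfspace of the cube is determined by its $m+1$ Fourier coefficients of degree at most one. Each coefficient takes at most $2^m+1$ values. Hence there are at most $2^{n^2}$ halfspaces.

For each $\ell$, draw $n^2(m+2)2^\ell$ uniform points. They miss a given set of measure at least $2^{-\ell}/(m+2)$ with probability at most $e^{-n^2}$. Some sample therefore meets every halfspace of at least that measure. Fix such a sample for each $\ell$, and let $\nu$ be the average of the $m+2$ empirical measures.

For the index $\ell$ found above, a sampled point $x\in H_\ell$ satisfies
$$\nu(x)F_h(x)\ge\frac1{2n^2(m+2)^2}\ge\frac1{8n^4}.\qquad∎$$

**The prior.** With probability $1-1/n$, let $X$ be uniform. With probability $1/n$, let $(X_1,\dots,X_m)\sim\nu$ and $X_n=1$. This prior belongs to $\mathcal P_n$.

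Let $P^0$ be the law of the protocol on uniform inputs. After round $s$, the likelihood is proportional to $\prod_{k\le n}(1+h_k(s)x_k)$, where $h_k(s)$ is the posterior mean of $X_k$ under $P^0$. Put
$$R_s=\sum_x\nu(x)\prod_{k<n}(1+h_k(s)x_k).$$
The product is a posterior density under $P^0$, so $E^0R_s=1$. Under the actual prior, the posterior odds of $X_n=1$ are
$$\frac{1+h_n(s)}{1-h_n(s)}\Big(1+\frac{2R_s}{n-1}\Big).\tag{4}$$
Since $L_n\le1$, these odds always lie within a factor $e$ of their initial value.

**One round.** Fix the transcript through round $s$ and the next public coin. Under $P^0$, the next messages are independent. Each increment $\Delta h_k$ has mean zero and depends only on holder $k$'s message. Every combination of possible messages is also possible under the actual prior.

Let $b_k\le1$ be the conditional mean of $|\Delta h_k|$. Take the point $x$ given by Lemma A.1 for $(h_k(s))_{k<n}$. Choose a message of holder $n$ with $\Delta h_n\ge0$. For each $k<n$, choose a message with $x_k\Delta h_k\ge b_k/2$. One exists because the positive part of $x_k\Delta h_k$ has mean $b_k/2$.

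For this outcome, each factor $1+h_kx_k$ is multiplied by at least $1+b_k/4\ge e^{b_k/5}$. Together with (4), this gives
$$\frac1{8n^4}\exp\Big(\frac15\sum_{k<n}b_k\Big)\le R_{s+1}\le e^2(n+R_s).$$
Take logarithms and average under $P^0$. Jensen's inequality gives $E^0\sum_{k<n}b_k\le C\ln n$. Summing over the rounds,
$$\sum_{k<n}E^0|h_k(r)|\le Cr\ln n .$$
Finally, the actual prior is uniform with probability $1-1/n$, and $|EX_k|\le1/n$. Every report therefore satisfies $\operatorname{Cov}(X_k,Y_k)\le E^0|h_k(r)|+2/n$. ∎

### A.3 Proof of Lemma 4.1

Let $\mathcal F_t$ record the first $t$ queried indices and their responses. Given $\mathcal F_t$ and $X$, the relative order of $J_t$ is uniform. Hence the next index $j$ is uniform on $J_t$. Define vectors in $\mathbb R^{J_t}$ by
$$z_t(x)=\big(\varphi_k(x_k)-m_k(t)\big)_{k\in J_t},\qquad\xi=\frac{\rho\sigma}{1+\rho\sigma m_j(t)}\,e_j .$$
Bayes' rule gives
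$$\mu_{t+1}(x)=\mu_t(x)\big(1+\langle\xi,z_t(x)\rangle\big).\tag{5}$$
The factor in parentheses is at least $1/2$. Given $\mathcal F_t$, the pair $(j,\sigma)$ has probability $(1+\rho\sigma m_j(t))/(2a_t)$. A direct calculation gives
$$E[\xi\mid\mathcal F_t]=0,\qquad\frac{\rho^2}{a_t}I\preceq E[\xi\xi^{\mathsf T}\mid\mathcal F_t]\preceq\frac{2\rho^2}{a_t}I,\qquad\|\xi\|_1\le2\rho.\tag{6}$$

Put $D_k(t)=(m_k(t)-m_k(0))/\rho$. For $k\in J_t$ we have $|D_k(t)|<1$, and the next increment of $D_k$ is $\langle\xi,A_te_k\rangle/\rho$. Thus $|D_k(t+1)|\le3$. Define
$$b_t=\sum_{k\in J_t}\big(9-D_k(t)^2\big)\le9a_t .$$
Removing an attribute drops a nonnegative term. Therefore (6) gives
$$E[b_{t+1}\mid\mathcal F_t]\le b_t-\|A_t\|_F^2/a_t .$$
By concavity of the square root,
$$E\big[\sqrt{b_{t+1}}\mid\mathcal F_t\big]\le\sqrt{b_t}-\frac{\|A_t\|_F^2}{6a_t^{3/2}}.$$
Sum over $t$ and use $\sqrt{b_0}=3\sqrt n$. ∎

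### A.4 Proof of Lemma 4.2

We keep the notation of Appendix A.3. Let $\Pi_t$ project onto the eigenvectors of $A_t$ with eigenvalue above $\theta_t=\sqrt{a_t/\Lambda}$, and put $\Pi_t^\perp=I-\Pi_t$. Since $\operatorname{tr}(\Pi_tA_t)\le\|A_t\|_F^2/\theta_t$, Lemma 4.1 gives
$$E\sum_t\frac{\operatorname{tr}(\Pi_tA_t)}{a_t}\le18\sqrt{n\Lambda}.\tag{7}$$

**Removing the large directions.** Define weights by $W_0=1$ and
$$W_{t+1}(x)=W_t(x)\,\frac{1+\langle\xi,\Pi_t^\perp z_t(x)\rangle}{1+\langle\xi,z_t(x)\rangle}.$$
Let $\tau(x)$ be the first $t$ with $|W_t(x)-1|>1$, or $\infty$ if there is none. Put
$$U_t(x)=W_t(x)\mathbf 1\{t<\tau(x)\}\in[0,2],\qquad V_t=W_{t\wedge\tau(X)}(X).$$

Given $\mathcal F_t$ and $X$, the pair $(j,\sigma)$ has density $1+\langle\xi,z_t(X)\rangle$ relative to its law given $\mathcal F_t$ alone. Also,
$$W_{t+1}-W_t=-W_t\,\frac{\langle\xi,\Pi_tz_t\rangle}{1+\langle\xi,z_t\rangle}.$$
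By (6), $V_t$ is a martingale for the filtration generated by $\mathcal F_t$ and $X$. Its increments have conditional variance at most $16\rho^2\|\Pi_tz_t(X)\|^2/a_t$. By (7),
$$E(V_n-1)^2\le288\rho^2\sqrt{n\Lambda}.\tag{8}$$

**An error shared by all events.** For $f=\mathbf 1_B$, define an $\mathcal F_t$-martingale by $M_0^B=0$ and
$$M_{t+1}^B-M_t^B=\langle\xi,g_t\rangle,\qquad g_t=\Pi_t^\perp E_t[fU_tz_t].$$
Equation (5) and the definition of $W$ give
$$E_{t+1}[fU_{t+1}]+E_{t+1}\big[fW_{t+1}\mathbf 1\{\tau=t+1\}\big]=E_t[fU_t]+\langle\xi,g_t\rangle .$$
Summing over $t$ yields
$$|\mu_n(B)-\mu(B)-M_n^B|\le R:=E_n|1-U_n|+\sum_{t=1}^nE_t\big[|W_t|\mathbf 1\{\tau=t\}\big].$$
The variable $R$ does not depend on $B$.

If $\tau(X)>n$, then $|1-U_n(X)|=|V_n-1|$. Otherwise $U_n(X)=0$ and $1+|V_n|\le3|V_n-1|$. Hence, by (8),
$$ER\le3E|V_n-1|\le51\rho(n\Lambda)^{1/4}.\tag{9}$$

**The small directions.** We have $E_tz_t=0$ and $|fU_t-1|\le1$. For every vector $v$, Cauchy–Schwarz therefore gives
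$$\langle v,g_t\rangle^2\le v^{\mathsf T}\Pi_t^\perp A_t\Pi_t^\perp v .$$
The matrix on the right is bounded by both $\theta_tI$ and $A_t$. Thus $\|g_t\|_2^2\le\theta_t$ and $\|g_t\|_\infty\le1$.

By (6), the increments of $M^B$ are at most $2\rho$ in absolute value. Since $a_t$ strictly decreases, their conditional variances sum to at most
$$\sum_t\frac{2\rho^2}{\sqrt{a_t\Lambda}}\le s:=4\rho^2\sqrt{n/\Lambda}.$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives $Ee^{\pm\lambda M_n^B}\le e^{\lambda^2s}$ whenever $0<\lambda\le1/(2\rho)$. Summing over the $2N$ choices of event and sign, and applying Jensen's inequality,
$$E\max_B|M_n^B|\le\Lambda/\lambda+\lambda s .$$
With $\lambda=\min\{\sqrt{\Lambda/s},\,1/(2\rho)\}$, this is at most $4\rho(n\Lambda)^{1/4}+2\rho\Lambda$. Adding (9) proves the lemma. ∎

### A.5 Proof of Theorem 4.3

**Rounds.** Every batch other than the last decreases $\sqrt u$ by at least $\beta/2=\sqrt n/r$. Hence there are at most $r$ batches. Each has size at most $\lceil2n/r\rceil\le3n/r$. Every attribute belongs to one batch and so responds at most once.

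**Privacy.** The schedule and the stopping decision are functions of the transcript. The posterior given $T$ is therefore proportional to
$$\mu(x)\prod\big(1+\rho\sigma\varphi_j(x_j)\big),$$
where the product runs over all published responses.

Neither stopping condition held at the start of the last executed round. At that time, the core posterior satisfied
$$\mu_t(B)/\mu(B)\in[1-\varepsilon/8,\ 1+\varepsilon/8]\subset[e^{-\varepsilon/7},e^{\varepsilon/7}].$$
The transcript contains at most $80n/r+3n/r$ responses that this posterior does not use. Each changes any posterior probability by a factor between $e^{-3\rho}$ and $e^{3\rho}$. Since $249\rho n/r\le\varepsilon/4$ and $1/7+1/4<1/2$, part 1 follows.

**Stopping is unlikely.** Couple the algorithm with a run that omits step 4. The non-spare responses of that run form exactly the core process.

The quantity $\max_B|\mu_t(B)-\mu(B)|$ is a submartingale. By Doob's maximal inequality and Lemma 4.2, it ever exceeds $p\varepsilon/8$ with probability at most $8\cdot55/1100=0.4$.

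A response is spare exactly when its attribute is settled by an earlier member of its own batch. Suppose an attribute is settled after $i\ge1$ positions of a batch of size $b$, and that this batch began with $u$ positions remaining. Condition on the order and the core responses up to that position. The remaining order is uniform, so the attribute lies in the same batch with probability $(b-i)/(u-i)$.

This probability is zero if $b=1$. Otherwise $b\le2\beta\sqrt u$, and it is at most $b/u\le2\beta/\sqrt u$. The $q$-th attribute from the end in order of settlement has $u\ge q$. The expected number of spare responses is therefore at most
$$2\beta\sum_{q=1}^nq^{-1/2}\le4\beta\sqrt n=8n/r .$$
By Markov's inequality, the second stopping condition is ever met with probability at most $0.1$. Thus, with probability at least $1/2$, neither condition is met.

**Accuracy.** Let $\mathcal G_t$ record the entire order and the first $t$ core responses. The posterior of $X$ given $\mathcal G_t$ is still $\mu_t$. Whether core step $t+1$ is executed is determined by $\mathcal G_t$, because the stopping rule uses the number of spare responses but not their values.

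Suppose $k$ is queried at an executed core step $t+1$. This event is in $\mathcal G_t$, and on it
$$E\big[(Z_k-m_k(0))Y_k\mid\mathcal G_t\big]=\rho\big(1-m_k(0)m_k(t)\big)\ge\rho\big(1-|m_k(0)|\big).$$
Suppose instead that $k$ is settled at an executed step $t+1$. This event is in $\mathcal G_{t+1}$, and on it
$$E\big[(Z_k-m_k(0))Y_k\mid\mathcal G_{t+1}\big]=|m_k(t+1)-m_k(0)|\ge\rho .$$
In every other case, $Y_k$ is an independent fair sign and contributes zero. One of the first two cases occurs with probability at least $1/2$. Hence
$$\operatorname{Cov}(Z_k,Y_k)\ge\frac\rho2\big(1-|m_k(0)|\big),$$
which is part 2. ∎
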